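\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\I}{\mathcal{I}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\aug}{\mathrm{aug}}

\begin{document}

\title{A short proof of asymptotic normality for smoothly trimmed propensity score weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Ding replaced propensity score trimming by smooth weighting and gave a normal limit for the resulting estimator. We prove their theorem from the law of large numbers, the central limit theorem and elementary calculus. The argument has two parts. First, we linearize the contribution of each unit on a neighbourhood of its own, where its inverse probability weight changes by at most a factor of three. This needs no overlap condition and no uniform moment bound on the weights. Second, we split the influence function into two orthogonal terms and read off the variance. The original statement needs a correction to its centring and to one variance term, and it presupposes a finite variance; examples show that none of these points can be avoided. The proof extends to augmented weighting and to the effect on the treated.

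Some key words: Influence function; Inverse probability weighting; Limited overlap; Projection; Trimming.
\end{abstract}

\section{Introduction}

Weighting by the inverse of the propensity score \citep{rr83} is unstable when some scores approach zero or one \citep{kt10}, and a common remedy is to discard the units concerned \citep{crump09}. Since the scores are estimated, so is the retained population. \citet{yd17} smoothed the rule for discarding units in order to account for this. Their main result, Theorem 1, says that the smoothed estimator is asymptotically linear, and that fitting the propensity model adds one quadratic form to its variance and subtracts another. Their proof splits a Taylor expansion into four sums along three nested $\sigma$-fields, checks six covariances, and computes and recombines four variances. It does not bound the Taylor remainder.

The shortest alternative known to us is the general theory of two-step estimators \citep[\S 6]{nm94}. Stacked estimating equations have been applied to closely related weighting estimators by \citet{ld04}, \citet{mz20} and \citet{rh22}. That route invokes a general limit theorem, which rests on a uniform law of large numbers, and then reduces a sandwich matrix. It also needs an integrable bound on the derivative of the weighted outcome over a fixed neighbourhood of the true parameter. \citet[Assumption 3 and Remark 2]{mw19} impose a bound of this kind and verify it for logistic regression when the covariates have an exponential moment. Yang and Ding make no such assumption, and it can fail even in a randomized experiment; see Example \ref{ex:envelope}.

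This article gives a direct proof, remainder included, that uses neither the four-term decomposition nor the general theory. It rests on the fact that the inverse probability weight of a unit is the reciprocal of its likelihood. Conditions that make the likelihood regular therefore already control the weight, and differentiating the weight just multiplies it by minus the score function. The latter observation and the projection it leads to are well known \citep{pierce82,rrz94,he04,wooldridge07,ch24}. We also borrow a device from empirical likelihood \citep{owen90}: the largest of $N$ independent copies of a square integrable variable is $o_p(N^{1/2})$. \citet{mw19} use a related maximum to control a trimming indicator. Our contribution is to combine these ideas with a neighbourhood that varies with the unit, which reduces the remainder bound to one use of dominated convergence.

\section{Notation}

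The data come from $N$ independent copies of $\{A,X,Y(1),Y(0)\}$, with binary treatment $A$, covariate vector $X$ and observed outcome $Y=Y(A)$. We write $\PN$ for the sample average and a prime for transposition. Put $\tau(X)=E\{Y(1)-Y(0)\mid X\}$, and let $\mu(a,X)$ and $\sigma^2(a,X)$ be the mean and variance of $Y$ given $A=a$ and $X$. The following are Assumptions 1 and 3 of \citet{yd17}.

\begin{assumption}\label{as:unc}
For each $a\in\{0,1\}$, $Y(a)$ and $A$ are independent given $X$.
\end{assumption}

\begin{assumption}\label{as:mom}
Both potential outcomes are square integrable.
\end{assumption}

As in that paper, $\pr(A=1\mid X)=e(X'\theta^*)$ follows a generalized linear model. The inverse link $e(\cdot)$ is strictly monotone, takes values in $(0,1)$ and has derivative $f(\cdot)$. With a dot denoting the gradient in $\theta$, the likelihood, score and weighted outcome of one unit are
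\begin{gather*}
p_\theta=Ae(X'\theta)+(1-A)\{1-e(X'\theta)\},\qquad
s_\theta=\frac{\dot p_\theta}{p_\theta}
=\frac{\{A-e(X'\theta)\}f(X'\theta)X}{e(X'\theta)\{1-e(X'\theta)\}},\\
D_\theta=\frac{AY}{e(X'\theta)}-\frac{(1-A)Y}{1-e(X'\theta)}=\frac{(2A-1)Y}{p_\theta}.
\end{gather*}
We drop the subscript at $\theta=\theta^*$, and write $e=e(X'\theta^*)$ and $f=f(X'\theta^*)$. Let $\I=E(ss')$ be the information matrix and $\hat\theta$ the maximum likelihood estimator.

Yang and Ding assume unspecified regularity conditions that yield the usual expansion of $\hat\theta$. We use the following explicit form, which concerns only the propensity model.

\begin{assumption}[Regular likelihood]\label{as:reg}
(i) The matrix $\I$ is finite and nonsingular, and $\hat\theta-\theta^*=\I^{-1}\PN s+o_p(N^{-1/2})$.
(ii) There is a positive $M=M(A,X)$ with $E(M^2)<\infty$ such that $\|s_\theta\|\le M$ on the random ball $B=\{\theta:\|\theta-\theta^*\|\le 1/M\}$.
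\end{assumption}

Part (ii) follows from either of the two textbook sets of conditions for part (i) \citep[Theorems 5.39 and 5.41]{vdv98}. Under the first, $\|s_\theta\|\le L$ within a fixed distance $\rho$ of $\theta^*$, with $E(L^2)<\infty$; take $M=L+1/\rho$. Under the second, $\|\dot s_\theta\|\le H$ there, with $E(H)<\infty$; take $M=\|s\|+H^{1/2}+1/\rho$, so that $\|s_\theta\|\le\|s\|+H/M\le M$ on $B$. For the logit and probit links one can take $H=\|X\|^2$, so a second moment of $X$ suffices for part (ii).

Fix a threshold $\alpha\in(0,1/2)$ and a number $\epsilon>0$, and let $\Phi_\epsilon$ be the $\mathcal N(0,\epsilon)$ distribution function. The smooth inclusion weight is
\begin{equation}\label{eq:h}
\omega_\theta=h\{e(X'\theta)\},\qquad h(t)=\Phi_\epsilon(t-\alpha)\,\Phi_\epsilon(1-\alpha-t).
\end{equation}
On $[0,1]$ the function $h$ has a bounded derivative and a positive minimum. The estimator and its target are
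\[
\hat\tau_\epsilon=\frac{\PN(\omega_{\hat\theta}D_{\hat\theta})}{\PN\omega_{\hat\theta}},
\qquad
\tau_\epsilon=\frac{E\{\omega\tau(X)\}}{E(\omega)}.
\]
Neither changes if $\omega_\theta$ is replaced by its constant multiple $w_\theta=\omega_\theta/E(\omega)$, which satisfies $E(w)=1$.

\section{Main Results}

Let $m=\mu(1,X)/e+\mu(0,X)/(1-e)$, and define
\begin{gather}
b_1=E\left[\frac{\partial}{\partial\theta}\left\{\frac{\omega_\theta}{E(\omega_\theta)}\right\}\bigg|_{\theta=\theta^*}\tau(X)\right],
\qquad b_2=E(wfmX),\nonumber\\
\sigma_\epsilon^2=E\left(w^2\left[\{\tau(X)-\tau_\epsilon\}^2+e(1-e)m^2
+\frac{\sigma^2(1,X)}{e}+\frac{\sigma^2(0,X)}{1-e}\right]\right).\label{eq:sigma}
\end{gather}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:unc}--\ref{as:reg} hold and $\sigma_\epsilon^2<\infty$. Then $\hat\tau_\epsilon-\tau_\epsilon=\PN\psi+o_p(N^{-1/2})$, where
\[
\psi=w(D-\tau_\epsilon)+(b_1-b_2)'\I^{-1}s
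\]
has mean zero, and $N^{1/2}(\hat\tau_\epsilon-\tau_\epsilon)$ converges in distribution to
\[
\mathcal N\left(0,\ \sigma_\epsilon^2+b_1'\I^{-1}b_1-b_2'\I^{-1}b_2\right).
\]
\end{theorem}

The complete proof is in Section \ref{sec:proof}.

\begin{remark}\label{rm:compare}\upshape
This is Theorem 1 of \citet{yd17}, with two corrections. Their $b_{1,\epsilon}$ is $b_1$, their $b_{2,\epsilon}$ is $b_2$ after conditioning on $e$, and the squared bracket in their variance is $e(1-e)m^2$. However, they define $\tau_\epsilon$ without the divisor $E(\omega)$, and their first variance term is $\var\{w\tau(X)\}$ rather than $E[w^2\{\tau(X)-\tau_\epsilon\}^2]$. Example \ref{ex:formula} shows that both must be changed. Their variance is correct for the infeasible statistic with a population denominator, as we prove in Section \ref{sec:infeasible}. A later arXiv version has $E(w^2)\var\{\tau(X)\}$ as the first term, which also differs from ours in general.
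\end{remark}

\begin{remark}\upshape
The condition $\sigma_\epsilon^2<\infty$ is implicit in the original statement, whose limit is otherwise undefined. It holds under strict overlap but does not require it. It is not a consequence of the other assumptions, because $h$ does not vanish at zero or one; see Example \ref{ex:infinite}.
\end{remark}

The same proof handles augmentation by a working outcome model $\mu_\beta(a,X)$, which may be misspecified. Let $\hat\tau_\epsilon^{\aug}$ be $\hat\tau_\epsilon$ with $D_{\hat\theta}$ replaced by $D^{\aug}_{\hat\theta,\hat\beta}$, where
\[
D^{\aug}_{\theta,\beta}=\mu_\beta(1,X)-\mu_\beta(0,X)+U_{\theta,\beta},\qquad
U_{\theta,\beta}=\frac{(2A-1)\{Y-\mu_\beta(A,X)\}}{p_\theta}.
\]

\begin{assumption}\label{as:out}
For some $\beta^*$, $\hat\beta-\beta^*=O_p(N^{-1/2})$. For each $a$, the function $\tilde\mu(a,X)=\mu_{\beta^*}(a,X)$ is square integrable, and $\mu_\beta(a,X)$ is differentiable in $\beta$, with gradient bounded in norm by an integrable $G(X)$ on a fixed neighbourhood of $\beta^*$.
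\end{assumption}

Define $\tilde\sigma_\epsilon^2$ and $\tilde b_2$ in the same way as $\sigma_\epsilon^2$ and $b_2$, with $m$ replaced by
\[
\tilde m=\frac{\mu(1,X)-\tilde\mu(1,X)}{e}+\frac{\mu(0,X)-\tilde\mu(0,X)}{1-e}.
\]

\begin{theorem}\label{th:aug}
Suppose that Assumptions \ref{as:unc}--\ref{as:out} hold and $\tilde\sigma_\epsilon^2<\infty$. Then the conclusions of Theorem \ref{th:main} hold with $(\hat\tau_\epsilon^{\aug},D^{\aug}_{\theta^*,\beta^*},\tilde\sigma_\epsilon^2,\tilde b_2)$ in place of $(\hat\tau_\epsilon,D,\sigma_\epsilon^2,b_2)$.
\end{theorem}

\begin{remark}\upshape
For a correct outcome model, $\tilde m=0$ and $\tilde b_2=0$. For $\mu_\beta\equiv0$ we recover Theorem \ref{th:main}, as we must. Theorem 2 of \citet{yd17} has a different variance formula, which lacks this second property. It also asks only that the fitted regression converge in probability. We do not claim that generality, which would allow overfitting to create a bias of larger order than $N^{-1/2}$.
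\end{remark}

\section{Average treatment effect on the treated}

For the effect on the treated, Yang and Ding use $h(t)=t\,\Phi_\epsilon(1-\alpha-t)$. This function vanishes at zero, so $D$ need not be square integrable even when $\sigma_\epsilon^2$ is finite. Only one inequality in the proof has to change.

\begin{theorem}\label{th:general}
Theorem \ref{th:main} holds with $h$ in \eqref{eq:h} replaced by any nonnegative function on $[0,1]$ that has a bounded derivative and satisfies $E\{h(e)\}>0$.
\end{theorem}

This also covers the untrimmed effect on the treated, $h(t)=t$, and the overlap weight $h(t)=t(1-t)$.

\section{Examples}

All three examples use the logit link and satisfy Assumptions \ref{as:unc}--\ref{as:reg}.

\begin{example}[The corrections are needed]\label{ex:formula}\upshape
Let $X$ be $(1,0)'$ or $(0,1)'$ with equal probabilities, choose $\theta^*$ so that $h(e)$ differs between the two strata, and let $Y(a)=a$. With probability tending to one, the fitted propensity scores are the treated fractions in the strata. Then $D_{\hat\theta}$ averages to one in each stratum, and $\hat\tau_\epsilon=1$ exactly. Here $b_1=0$ and $b_2'\I^{-1}b_2=E\{w^2(1-e)/e\}=E\{w^2e(1-e)m^2\}$. Thus Theorem \ref{th:main} gives centre one and variance zero, whereas the original formulas give centre $E(\omega)<1$ and variance $\var(w)>0$.
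\end{example}

\begin{example}[The variance can be infinite]\label{ex:infinite}\upshape
Let $X$ be standard logistic and $\theta^*=1$, so that $e$ is uniform on $(0,1)$. Let $Y(0)=0$, and let $Y(1)$ be standard normal and independent of $(A,X)$, so that $\tau_\epsilon=0$. Given all treatments and covariates, $N^{1/2}\hat\tau_\epsilon$ is centred normal, with variance at least a positive constant times $\PN(A/p_{\hat\theta}^2)$. By \eqref{eq:inside} and \eqref{eq:local} below, which use only Assumption \ref{as:reg}, this average is at least $\PN(A/e^2)/9$ with probability tending to one. It diverges because $E(A/e^2)=E(1/e)=\infty$. Hence $N^{1/2}\hat\tau_\epsilon$ is not bounded in probability.
\end{example}

\begin{example}[A fixed neighbourhood does not suffice]\label{ex:envelope}\upshape
Let $X$ be lognormal, $\theta^*=0$ and $Y(0)=Y(1)=1$. Then $e=1/2$ and $|D|=2$, so Theorem \ref{th:main} applies. Yet $E|D_\theta|=1+E\cosh(\theta X)=\infty$ for every $\theta\ne0$. The estimating function $w_\theta(D_\theta-\tau_\epsilon)$ is therefore integrable only at $\theta^*$, and its derivative has no integrable bound on any fixed neighbourhood.
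\end{example}

\section{Discussion}

The proof explains the two signs in the variance. Fitting the inverse probability weights removes from $w(D-\tau_\epsilon)$ its projection $b_2'\I^{-1}s$ on the score. Fitting the inclusion weights puts $b_1'\I^{-1}s$ in its place. The residual is orthogonal to both, so no cross term appears. As in the original theorem, $\epsilon$ is fixed throughout; we make no claim about hard trimming or about letting $\epsilon$ shrink with $N$.

\section*{Supplementary Material}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section \ref{sec:proof} proves the main theorem, and the remaining sections adapt it to the variants. Throughout, $C$ is a finite nonrandom constant that may change between occurrences, and $\delta=\hat\theta-\theta^*$, which is $O_p(N^{-1/2})$ by Assumption \ref{as:reg}(i).

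\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\begin{lemma}\label{lem}
Let $k_\theta$ be a real function of one unit's data, differentiable in $\theta$. If $\|\dot k_\theta\|\le K$ for all $\theta\in B$, where $E(K)<\infty$, then
\[
\PN k_{\hat\theta}=\PN k+E(\dot k)'\delta+o_p(N^{-1/2}).
\]
\end{lemma}

\noindent\emph{Proof.}
For every $c>0$, the union bound gives
\[
\pr\Big(\max_{i\le N}M_i^2>cN\Big)\le c^{-1}E\big(M^2 1_{\{M^2>cN\}}\big)\to0 .
\]
So, with probability tending to one,
\begin{equation}\label{eq:inside}
\|\delta\|\le\min(1/M_i,N^{-1/4})\qquad(i=1,\ldots,N).
\end{equation}
Let $R_N$ be the supremum of $|k_{\theta^*+d}-k-\dot k'd|/\|d\|$ over $0<\|d\|\le\min(1/M,N^{-1/4})$; it is measurable by continuity in $d$. Differentiability gives $R_N\to0$, and the mean value theorem gives $R_N\le2K$. By dominated convergence, $E(\PN R_N)=E(R_N)\to0$. Hence, on the event \eqref{eq:inside},
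\[
|\PN k_{\hat\theta}-\PN k-(\PN\dot k)'\delta|\le\|\delta\|\,\PN R_N=o_p(N^{-1/2}).
\]
Finally, $\PN\dot k\to E(\dot k)$ by the law of large numbers. \hfill$\square$

\medskip
Put $g_\theta=w_\theta(D_\theta-\tau_\epsilon)$, so that
\begin{equation}\label{eq:ratio}
\hat\tau_\epsilon-\tau_\epsilon=\PN g_{\hat\theta}\big/\PN w_{\hat\theta}.
\end{equation}

\emph{Step 1: moments.}
By Assumption \ref{as:unc}, $\tau(X)=\mu(1,X)-\mu(0,X)$. Checking $A=1$ and $A=0$ gives
\begin{equation}\label{eq:cond}
E(D\mid A,X)=\tau(X)+(A-e)m,\qquad \var(D\mid A,X)=\sigma^2(A,X)/p^2 .
\end{equation}
Given $X$, the variable $A-e$ has mean zero and variance $e(1-e)$. Therefore $E(g^2)=\sigma_\epsilon^2$, and
\[
E(D\mid X)=\tau(X),\qquad E(s\mid X)=0,\qquad E(Ds\mid X)=fmX .
\]
Since $w$ is bounded away from zero, $E(D^2)<\infty$. Taking expectations,
\begin{equation}\label{eq:moments}
E(g)=0,\qquad E(gs)=E(wDs)=b_2 .
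\end{equation}

\emph{Step 2: linearization.}
On $B$ the gradient of $\log p_\theta$ has norm at most $M$, so $|\log p_\theta-\log p|\le1$. As $h$ has a bounded derivative, we obtain
\begin{equation}\label{eq:local}
1/3\le p_\theta/p\le3,\qquad \|\dot w_\theta\|\le C\|\dot p_\theta\|\le CMp_\theta\qquad(\theta\in B).
\end{equation}
It follows that $|w_\theta-w|\le CM\|\theta-\theta^*\|$ on $B$, and the same holds off $B$ because $w_\theta$ is bounded. Thus $\PN w_{\hat\theta}\to1$ in probability, and $E(w_\theta)$ can be differentiated under the expectation at $\theta^*$. The quotient rule gives
\[
b_1=E[\{\dot w-wE(\dot w)\}\tau(X)]=E\{\dot w(D-\tau_\epsilon)\}.
\]
Because $D_\theta=(2A-1)Y/p_\theta$, we have $\dot D_\theta=-D_\theta s_\theta$, and hence
\begin{equation}\label{eq:grad}
\dot g_\theta=\dot w_\theta(D_\theta-\tau_\epsilon)-w_\theta D_\theta s_\theta,
\qquad E(\dot g)=b_1-b_2 .
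\end{equation}
By \eqref{eq:local}, $\|\dot g_\theta\|\le CM(1+|D|)$ on $B$, and this bound is integrable by the Cauchy--Schwarz inequality. Lemma \ref{lem} and Assumption \ref{as:reg}(i) now give $\PN g_{\hat\theta}=\PN\psi+o_p(N^{-1/2})$, where
\[
\psi=(g-b_2'\I^{-1}s)+b_1'\I^{-1}s .
\]

\emph{Step 3: variance.}
By \eqref{eq:moments}, $E(\psi)=0$, and $b_2'\I^{-1}s$ is the orthogonal projection of $g$ on the span of the components of $s$. The term in parentheses thus has variance $\sigma_\epsilon^2-b_2'\I^{-1}b_2$ and is orthogonal to the last term, whose variance is $b_1'\I^{-1}b_1$. The central limit theorem, \eqref{eq:ratio} and Slutsky's lemma complete the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:aug}}

Repeat the proof with parameter $(\theta,\beta)$ and $g_{\theta,\beta}=w_\theta(D^{\aug}_{\theta,\beta}-\tau_\epsilon)$, dropping subscripts at $(\theta^*,\beta^*)$. Lemma \ref{lem} applies to the joint parameter, since its proof uses only $E(M^2)<\infty$ and the rate $O_p(N^{-1/2})$. Add a constant to $M$ so that the gradient bound of Assumption \ref{as:out} holds throughout the joint ball of radius $1/M$.

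The identities \eqref{eq:cond} hold for $D^{\aug}$ with $\tilde m$ in place of $m$. Also, $D^{\aug}-U$ is a square integrable function of $X$. Step 1 therefore shows that $D^{\aug}$ and $U$ are square integrable, and that $E(g)=0$, $E(g^2)=\tilde\sigma_\epsilon^2$ and $E(gs)=E(wUs)=\tilde b_2$.

Writing $v_a=\partial\mu_\beta(a,X)/\partial\beta$, the gradients of $g_{\theta,\beta}$ in $\theta$ and in $\beta$ are
\[
\dot w_\theta(D^{\aug}_{\theta,\beta}-\tau_\epsilon)-w_\theta U_{\theta,\beta}s_\theta,
\qquad
w_\theta\{v_1-v_0-(2A-1)v_A/p_\theta\}.
\]
On the ball, $|\mu_\beta(a,X)-\tilde\mu(a,X)|\le G/M$. By \eqref{eq:local}, both gradients are then bounded in norm by $CM(1+|D^{\aug}|+|U|)+CG/p$. This is integrable because $E(1/p\mid X)=2$. Conditioning on $X$ shows that their means at $(\theta^*,\beta^*)$ are $b_1-\tilde b_2$ and zero. Lemma \ref{lem} and Step 3 finish the proof. \hfill$\square$

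\section{Proof of Theorem \ref{th:general}}

The positive lower bound on $w$ served only to give $E(D^2)<\infty$, and with it an integrable bound on $\dot g_\theta$. Without it, $wD=g+w\tau_\epsilon$ is still square integrable, and so is $Y$ by Assumption \ref{as:mom}. On $B$, the bounds \eqref{eq:local} and $w_\theta\le w+C|p_\theta-p|$ give
\[
\|\dot w_\theta D_\theta\|\le CM|Y|,\qquad |w_\theta D_\theta|\le3|wD|+C|Y| .
\]
Each term of $\dot g_\theta$ in \eqref{eq:grad} is therefore bounded on $B$ by the integrable variable $CM(1+|Y|+|wD|)$. The rest of the proof is unchanged. \hfill$\square$

\section{The statistic with a population denominator}\label{sec:infeasible}

Let $W(\theta)=E(w_\theta)$ and $\check\tau_\epsilon=\PN(w_{\hat\theta}D_{\hat\theta})/W(\hat\theta)$, and assume the conditions of Theorem \ref{th:main}. Step 2 gives $W(\hat\theta)=1+E(\dot w)'\delta+o_p(N^{-1/2})$. Applying Lemma \ref{lem} to $w_\theta D_\theta=g_\theta+\tau_\epsilon w_\theta$, we obtain
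\[
\check\tau_\epsilon-\tau_\epsilon=\PN(wD-\tau_\epsilon)+(b_1-b_2)'\delta+o_p(N^{-1/2}).
\]
The variable $wD-\tau_\epsilon$ has mean zero and covariance $b_2$ with $s$, so Step 3 applies with $\var(wD)$ in place of $\sigma_\epsilon^2$. By \eqref{eq:cond}, $\var(wD)$ is \eqref{eq:sigma} with its first term replaced by $\var\{w\tau(X)\}$. Hence $\check\tau_\epsilon$ has exactly the asymptotic variance printed in Theorem 1 of \citet{yd17}.

\end{document}
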